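# Evaluation Complexity of Partially Separable Convex Minimization Problems with Singular Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how many evaluations are needed to minimize a sum of $m$ convex elements, each a function of $r$ known linear forms, with no error bound or nonsingularity assumption. We fix $r\ge2$ and count sweeps, in which every element is evaluated once. Arithmetic is not counted. For a normalized problem on a known compact convex set, a deterministic method finds an $\epsilon$-optimal point in $O(m^{(r-2)/(2r-2)}\log^5(m/\epsilon))$ sweeps. For $r\ge3$, every deterministic method needs $\Omega(m^{(r-2)/(3r-2)}/\log^2m)$ sweeps to reach a certain inverse polynomial accuracy, even for $LC^2$ functions with sparse Hessians. Thus deterministic polylogarithmic complexity is possible exactly when $r\le2$.

## 1 Introduction

Let $f_1,\dots,f_m:R^r\to R$ be convex, where $m,r\ge2$, and let $A_1,\dots,A_m$ be known $r\times n$ matrices. Consider the partially separable problem [11]

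$$\min f(x)=\sum_{i=1}^m f_i(A_ix),\qquad x\in\Omega, \tag{1.1}$$

where $\Omega$ is a known nonempty compact convex set. Denote the optimal value by $f^*$ and the closed Euclidean unit ball, in any dimension, by $\mathbb B$. We suppose that the problem is scaled so that

$$\|A_ix\|\le1\ \text{ on }\Omega,\qquad |f_i|\le1\ \text{ on }2\mathbb B. \tag{1.2}$$

The case $r=1$ is included by adding a dummy variable. If each $A_i$ selects coordinates and each coordinate occurs in few elements, then the Hessian of $f$ is sparse.

Li, Fukushima, Qi and Yamashita [14] studied regularized Newton methods for convex functions that are $LC^2$, that is, have Lipschitz continuous Hessians. Two aims of their work were to allow singular solutions and to preserve sparsity. They obtained local quadratic convergence under a local error bound, and global convergence without a rate. The error bound can fail in simple sparse problems. For example,

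$$f(x)=\sum_i\max\{|x_i-x_{i+1}|-1,0\}^4$$

has a tridiagonal Hessian that is singular everywhere, and the bound fails at every boundary point of the solution set. We ask what sparsity can guarantee globally when no such condition is available.

**Definition 1.1** *In a sweep, a method chooses one point $u_i\in R^r$ for each $i$ and receives $f_i(u_i)$ and a subgradient of $f_i$ at $u_i$. The choice may depend on all earlier sweeps. Other computation is free.*

For a quadratic with boundedly many nonzero entries in each row of a known Hessian pattern, a bounded number of gradients determines the Hessian [20]. For general convex elements the known bounds grow with the size of the problem. Cutting plane methods use $O(n\log(m/\epsilon))$ sweeps [17]. Dong et al. [8] need a nearly linear number of element evaluations, but make them one after another. Interior-point methods take about $\sqrt m$ steps when suitable barriers are supplied [18]. For $r=1$ there are scaling methods [13]. The lower bounds for second-order methods [1] and parallel methods [6, 16] hide directions by a rotation, which destroys sparsity.

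Our results are as follows. All constants depend only on $r$.

- Under (1.2), a deterministic method finds $x\in\Omega$ with $f(x)-f^*\le\epsilon$ in $O(m^{(r-2)/(2r-2)}\log^5(m/\epsilon))$ sweeps (Theorem 4.3). The exponent is below $1/2$ for every $r$, and is zero for $r=2$.
- For $r\ge3$, every deterministic method needs $\Omega(m^{(r-2)/(3r-2)}/\log^2m)$ sweeps for some accuracy $m^{-O(1)}$. This holds for $LC^2$ functions with boundedly many nonzero Hessian entries per row, even if all derivatives are supplied (Theorem 5.2).
- For $r\ge10$, randomized methods need $\Omega(m^{1/9}/\log m)$ sweeps in the same setting (Theorem 5.3).

The lower bounds apply in particular to regularized Newton methods, with any regularization and line search, when each evaluation is counted. The method behind the upper bound is not a Newton method. It uses inner and outer approximations of the elements, as in [8], cuts near the mean of a log-concave density, as in [2], and densities of maximum entropy, as in [5]. Its main new feature is that it runs on the primal and dual sides together, so that two small errors multiply.

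Section 2 collects preliminary lemmas. Section 3 treats a feasibility problem, and Section 4 applies it to (1.1). Section 5 proves the lower bounds.

## 2 Preliminaries

All dimensions in this section are at most $r+2$. Let $C\subset C^+$ be convex sets with $C$ closed. An *oracle* for $(C,C^+)$, called at $y$, does one of two things. It either *accepts* $y$, in which case $y\in C^+$, or returns a *cut*, that is, a closed halfspace containing $C$ but not $y$.

**Lemma 2.1** *Let $W$ be a convex body of diameter at most $\rho$ in an affine subspace $E$, let $\psi$ be a known convex function, and let $0<\delta\le1\le\rho$. After $O(\log(2\rho/\delta))$ suitable calls in $W$, the following holds. Every ball of radius $\delta$ in $E$ that lies in $W$ and in all the cuts contains a point $z$ with $\psi(c)\le\psi(z)$ for some accepted point $c$.*

**Proof** Start with the region $W$ and call the oracle at the centroid $c$ of the current region. If a cut is returned, intersect the region with it. Otherwise take a subgradient $\xi$ of $\psi|_E$ at $c$. If $\xi=0$, stop. If not, discard the points with $\xi^T(z-c)>0$, all of which satisfy $\psi(z)\ge\psi(c)$.

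Each step multiplies the volume by at most $1-1/e$ [12]. After the stated number of steps the region is smaller than the ball, so a point of the ball has been discarded. ∎

The same method minimizes a convex function of oscillation $V$ on a ball to accuracy $\mu$ with $O(\log(2+V/\mu))$ evaluations [17].

There is a constant $a\in(0,1)$ such that every log-concave density $\varrho$ with mean zero and identity covariance satisfies

$$\varrho\ge a\ \text{ on }a\mathbb B,\qquad \varrho(h)\le a^{-1}e^{-a\|h\|}\ \text{ for all }h. \tag{2.1}$$

The lower bound and a uniform upper bound are in [15, Theorem 5.14]. The decay follows from these and log-concavity.

The *test points* of a log-concave density with mean $z$ and covariance $\Sigma$ are the points $z\pm\frac a2\Sigma^{1/2}e_j$. They lie in the interior of its support. We write KL for relative entropy.

**Lemma 2.2** *There is a constant $c_*>0$ with the following property. Let $\varrho$ be log-concave and let $\varrho'$ be a density with compact support. Then $\mathrm{KL}(\varrho'\|\varrho)\ge c_*$ in each of these cases:*

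*(i) $\varrho'$ is supported in a closed halfspace that misses a test point of $\varrho$;*

*(ii) the mean of $\varrho'$ is outside the convex hull of the test points of $\varrho$.*

**Proof** By affine invariance we may suppose that (2.1) holds. In case (i), the complement of the halfspace contains a ball of radius $a/4$ inside $a\mathbb B$. It has probability at least a constant $p>0$ under $\varrho$, so $\mathrm{KL}\ge-\log(1-p)$.

In case (ii), the mean $z'$ of $\varrho'$ has norm at least $a/(2\sqrt{r+2})$. Put $v=z'/\|z'\|$. By (2.1) and the zero mean of $\varrho$, for $0\le t\le a/2$,

$$\mathrm{KL}(\varrho'\|\varrho)\ge t\|z'\|-\log\int e^{tv^Th}\varrho(h)\,dh\ge t\|z'\|-O(t^2).$$

A small constant $t$ gives the claim. ∎

A *mixture* $\pi$ on finitely many convex bodies $K_l$ consists of weights $\tau_l\ge0$ with sum one and densities $\varrho_l$ on $K_l$, with means $z_l$. Its entropy is $\mathrm{Ent}(\pi)=-\sum_l\int\tau_l\varrho_l\log(\tau_l\varrho_l)$.

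**Lemma 2.3** *Call a mixture admissible if $(\tau_l,\tau_lz_l)_l$ belongs to a given closed convex set. Suppose that some admissible mixture has finite entropy. Then there is an admissible mixture $\pi$ of maximum entropy, and its densities of positive weight are log-concave. If $\pi'$ is admissible and has finite entropy, then $\tau_l=0$ implies $\tau_l'=0$, and*

$$\sum_l\tau_l'\,\mathrm{KL}(\varrho_l'\|\varrho_l)\le\mathrm{Ent}(\pi)-\mathrm{Ent}(\pi'). \tag{2.2}$$

**Proof** The admissible mixtures form a convex set of distributions on the disjoint union of the $K_l$, closed in total variation. By [7, Theorems 2.1 and 2.2], $\pi$ exists and $\mathrm{KL}(\pi'\|\pi)\le\mathrm{Ent}(\pi)-\mathrm{Ent}(\pi')$. The chain rule for relative entropy gives (2.2) and the assertion on weights. Each $\varrho_l$ of positive weight maximizes entropy on $K_l$ for its mean, which is an interior point. Hence it is the exponential of an affine function on $K_l$. ∎

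The next lemma applies the approximation argument of Dudley [9] and Bronshteyn and Ivanov [4] on slices of codimension two. This is the source of the exponent $r-2$.

**Lemma 2.4** *Let $C\subset R^r\times R$ contain $\mathbb B$ and be closed under increasing the last coordinate. Let $1\le R\le\rho$ and $\rho\ge2$. With $O(R^{(r-2)/2}\log^3\rho)$ calls at points of norm $O(\rho)$, we can find a compact convex set $I$ such that $\mathbb B\subset I\subset C^+\cap O(\rho)\mathbb B$ and the following holds. For every $(z,s)\in C\cap\rho\mathbb B$ there is $s'\in[s,s+|s|/14]$ with*

$$(z,s')\in2\max\{1,\|z\|/R\}\,I.$$

**Proof** Put $\delta=1/28$. Let $\mathcal G$ consist of the numbers $\pm((1+\delta)^k-1)$, $k\ge0$, of modulus at most $2\rho$. Consider each of the $O(\log^2\rho)$ slices $E$ on which $z_1$ and $s$ have fixed values in $\mathcal G$. Identify $E$ with $R^{r-1}$ through $(z_2,\dots,z_r)$.

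Take a $\sqrt{\delta R}$-net of the sphere of radius $3R$ in $E$, with $O(R^{(r-2)/2})$ points. For each net point $p$, apply Lemma 2.1 with $W=2R\mathbb B$, $\psi=\|\cdot-p\|$ and radius $\delta/2$. Let $I$ be the convex hull of $\mathbb B$ and all accepted points.

Suppose that $y\in E$ has norm at most $R$ in these coordinates and that $y+\frac\delta2\mathbb B\subset C$. For a unit vector $v$ parallel to $E$, choose a net point $p$ within $\sqrt{\delta R}$ of the point where the ray from $y$ along $v$ meets the sphere. The component of $p-y$ along $v$ is at least $R$, and the orthogonal component is at most $\sqrt{\delta R}$. Thus $\|p-y\|-v^T(p-y)\le\delta/2$. Some accepted $c\in E$ satisfies $\|c-p\|\le\|y-p\|+\delta/2$, so

$$v^T(c-y)\ge v^T(p-y)-\|p-c\|\ge-\delta.$$

Since $v$ is arbitrary, $y\in I+\delta\mathbb B$.

Now let $y=(z,s)\in C\cap\rho\mathbb B$. By scaling $y$ toward the origin, it suffices to treat $\|z\|\le R$. Let $b=\pm e_1$ have sign opposite to $z_1$. There is $\lambda\in[(1+\delta)^{-1},1]$ for which $\lambda(1-\delta)y+(1-\lambda)b$ has its first coordinate in $\mathcal G$. The ball of radius $\delta/2$ about this point lies in $C$. Raising the last coordinate by some $\Delta\le\delta(1+|s|)$ puts the point on a slice. The preceding paragraph gives

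$$\lambda(1-\delta)y+(0,\max\{\Delta-\delta,0\})\in I+3\delta\mathbb B\subset(1+3\delta)I.$$

Dividing by $\lambda(1-\delta)\ge27/29$ completes the proof. ∎

## 3 An Entropy Method for a Feasibility Problem

For $l=1,\dots,N$, suppose that we have an oracle for a pair $(C_l,C_l^+)$ in $R^{r+1}$ with $\mathbb B\subset C_l$. Suppose that we also know compact convex sets $I_l$ with $\mathbb B\subset I_l\subset C_l^+\cap\rho\mathbb B$, a compact convex set $Q\subset(R^{r+1})^N$, and a number $\Xi\ge2$. We assume that there are $y^*\in Q$ and $\gamma_l\ge2$ such that

$$y_l^*\in C_l\cap\gamma_lI_l,\qquad\sum_{l:\gamma_l>2}\gamma_l\le\Xi. \tag{3.1}$$

The method maintains sets $\hat I_l$ and $P_l$. Every accepted point is added to $\hat I_l$ by taking the convex hull, and every cut is imposed on $P_l$.

A *primal mixture* is a mixture on an auxiliary ball $K_0=\mathbb B$ and the bodies

$$K_l=\{(\lambda,w)\mid0\le\lambda\le1,\ w\in I_l\cap\lambda P_l\},\qquad l=1,\dots,N.$$

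Denote its weights by $\tau_l$ and its means by $(\lambda_l,w_l)$. It is admissible if some $y\in Q$ satisfies

$$y_l-2\Xi\tau_lw_l\in2I_l,\qquad2\Xi\tau_l\lambda_l\le3\qquad(l=1,\dots,N). \tag{3.2}$$

A *dual mixture* is a mixture on the polar bodies $\hat I_l^\circ$, with weights $\sigma_l$ and means $v_l$. It is admissible if

$$\sum_l\sigma_ly_l^Tv_l\ge12\qquad\text{for all }y\in Q. \tag{3.3}$$

Both conditions have the form required in Lemma 2.3.

**Entropy Method (EM):**

**Initialization:** Let $\hat I_l:=I_l$ and $P_l:=\Xi I_l$.

**Step 1:** If some $y\in Q$ satisfies $y_l\in24\hat I_l$ for all $l$, return it.

**Step 2:** Find the admissible primal and dual mixtures of maximum entropy.

**Step 3:** For each $l\ge1$ of positive primal weight and each test point $(\lambda,w)$ of its primal density, call the oracle at $w/\lambda$. The test *fails* if a cut is returned.

**Step 4:** For each $l$ of positive dual weight and each test point $v$ of its dual density, apply Lemma 2.1 with $W=P_l$, $\psi(y)=-v^Ty$ and $\delta=1/2$. The test *fails* if a point $c$ with $v^Tc>1$ is accepted.

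**Step 5:** Update $\hat I_l$ and $P_l$, and go to Step 1.

**Theorem 3.1** *Under (3.1), EM stops after $O(\sqrt\Xi\log(N\rho\Xi))$ iterations with a point $y\in Q$ such that $y_l\in24C_l^+$ for all $l$. In each iteration, each oracle is called $O(\log(\rho\Xi))$ times, at points of norm at most $\rho\Xi$, independently of the replies of the other oracles in that iteration.*

**Proof** We always have $\mathbb B\subset P_l\subset\rho\Xi\mathbb B$ and $\mathbb B\subset\hat I_l\subset C_l^+\cap\rho\Xi\mathbb B$. Hence only the number of iterations needs proof. Put $L=\log(N\rho\Xi)$. The bodies $K_l$ and $\hat I_l^\circ$ shrink during the run, so both maximum entropies are nonincreasing. Both are at most $O(L)$.

We first show that they remain at least $-O(L)$. The body $K_l$ contains $K'=[\frac12,1]\times\frac12\mathbb B$. If $\gamma_l>2$, it also contains $(1,y_l^*)/\gamma_l$. For such $l$, take the uniform density on

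$$(1-\gamma_l^{-1})(1,y_l^*)/\gamma_l+\gamma_l^{-1}K',$$

with weight given by $2\Xi\tau_l=\gamma_l/(1-\gamma_l^{-1})\le2\gamma_l$. Then $2\Xi\tau_lw_l=y_l^*$ and $2\Xi\tau_l\lambda_l\le5/2$. Put the remaining weight uniformly on $K_0$. This mixture satisfies (3.2) with $y=y^*$ and has entropy at least $-O(L)$.

If EM does not stop in Step 1, the minimax theorem gives weights $\sigma_l$ and points $\bar v_l\in\hat I_l^\circ$ with $\sum\sigma_ly_l^T\bar v_l\ge24$ on $Q$. The uniform densities on $\bar v_l/2+(2\rho\Xi)^{-1}\mathbb B\subset\hat I_l^\circ$ then form an admissible dual mixture of entropy at least $-O(L)$.

Now consider two consecutive iterations that reach Step 2. Let $\Delta$ and $\Delta'$ be the decreases of the primal and dual entropies. From here on, weights, means and sets refer to the second iteration.

Call $l\ge1$ *primal safe* if its primal tests in the first iteration were performed and did not fail, and its new primal mean lies in the convex hull of those test points. Define *dual safe* in the same way. A failed test confines the new body to a halfspace that misses the test point. Lemmas 2.2 and 2.3 therefore give

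$$\sum_{l\text{ not primal safe}}\tau_l\le\Delta/c_*,\qquad\sum_{l\text{ not dual safe}}\sigma_l\le\Delta'/c_*. \tag{3.4}$$

If $l$ is primal safe, then $w_l\in\lambda_l\hat I_l$, and so $w_l^Tv_l\le\lambda_l$.

Suppose that a dual test at $v$ did not fail. Then $v^Ty\le3$ on $P_l$. Indeed, $\|v\|\le1$, and if $v^Ty>3$ for some $y\in P_l$, then $v^Tz>1$ on the ball $y/2+\frac12\mathbb B\subset P_l$. By Lemma 2.1 the test would have failed. Since $w_l\in\lambda_lP_l$, it follows that $w_l^Tv_l\le3\lambda_l$ whenever $l$ is dual safe.

In all cases $w_l^Tv_l\le1$, because $w_l\in I_l$. Substituting the point $y$ of (3.2) into (3.3) and using (3.4), we obtain

$$12\le2+9+2\Xi\sum_{l\text{ safe on neither side}}\sigma_l\tau_l\le11+2\Xi\Delta\Delta'/c_*^2.$$

Thus $\Delta+\Delta'\ge c_*\sqrt{2/\Xi}$. The total decrease is $O(L)$, which proves the theorem. ∎

## 4 A Globally Convergent Method

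We now return to (1.1). Let $U=\{(A_ix)_i\mid x\in\Omega\}$, and let $H_U$ be its support function. Let $\phi_i$ equal $f_i$ on $2\mathbb B$ and $+\infty$ elsewhere, and let $\phi_i^*$ be its conjugate.

A *certificate of width* $\mu>0$ consists of $u\in U$, $v\in(R^r)^m$, nonsingular matrices $M_i$ and numbers $\alpha_i,\beta_i$ such that

$$\phi_i(u_i+z)+\phi_i(u_i-z)\le2\alpha_i,\qquad\phi_i^*(v_i+z')+\phi_i^*(v_i-z')\le2\beta_i$$

for all $z\in M_i\mathbb B$ and $z'\in\mu M_i^{-T}\mathbb B$. It is *flat* if, for the same $z$ and $z'$,

$$\phi_i(u_i+z)\le\alpha_i+v_i^Tz,\qquad\phi_i^*(v_i+z')\le\beta_i+u_i^Tz'. \tag{4.1}$$

Its *gap* is $\sum_i(\alpha_i+\beta_i)+H_U(-v)$. The width of a flat certificate can always be decreased. Certificates play the part of primal-dual points near the central path in [18].

By the Fenchel–Young inequality, the numbers $\Gamma_i=\alpha_i+\beta_i-u_i^Tv_i$ are nonnegative. Their sum is at most the gap. By weak duality, $\sum_if_i(u_i)-f^*$ is also at most the gap.

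**Lemma 4.1** *(i) Let $0<\theta\le1$. A certificate of width $\mu$ and gap $\Gamma$ can be turned, without evaluations, into a flat certificate of width $\theta^2\mu$ and gap at most $(1+2\theta)\Gamma$.*

*(ii) There is a constant $c_1$ such that, for every $\mu>0$, a certificate of width $\mu$ and gap at most $c_1m\mu$ exists.*

**Proof** For $z\in M_i\mathbb B$ we have $\phi_i(u_i-z)\ge(u_i-z)^Tv_i-\beta_i$, and hence $\phi_i(u_i+z)\le\alpha_i+\Gamma_i+v_i^Tz$. Convexity gives $\phi_i(u_i+\theta z)\le\alpha_i+\theta\Gamma_i+\theta v_i^Tz$. The same argument applies to $\phi_i^*$. Replacing $M_i$ by $\theta M_i$ and adding $\theta\Gamma_i$ to $\alpha_i$ and $\beta_i$ proves (i).

For (ii), put $\nu=\mu/a^2$ and

$$\Phi_i(v_i)=\nu\log\int\exp\big((v_i^Tz-\phi_i(z))/\nu\big)\,dz.$$

Since $\Phi_i(v_i)-\frac32\|v_i\|$ is bounded below and $H_U(-v)\ge-\sum\|v_i\|$, the function $\sum\Phi_i(v_i)+H_U(-v)$ has a minimizer $v$. The point $u=(\nabla\Phi_i(v_i))_i$ then satisfies $u\in U$ and $H_U(-v)=-u^Tv$.

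The normalized integrand is a log-concave density with mean $u_i$. Write its covariance as $L_iL_i^T$, and put

$$\psi(h)=\big(\phi_i(u_i+L_ih)-\phi_i(u_i)-v_i^TL_ih\big)/\nu,\qquad b=2\log(1/a).$$

By (2.1), $\psi\le b$ on $a\mathbb B$ and $\psi(h)\ge a\|h\|-b$ everywhere. The latter inequality gives $\psi^*\le b$ on $a\mathbb B$. Thus (4.1) holds with

$$M_i=aL_i,\qquad\alpha_i=\phi_i(u_i)+b\nu,\qquad\beta_i=u_i^Tv_i-\phi_i(u_i)+b\nu.$$

The width is $a^2\nu=\mu$ and the gap is $2bm\nu$. ∎

Fix the constants

$$\theta=10^{-3},\qquad\kappa=(48r/\theta)^4,\qquad c_0=\min\{\theta,(4c_1\kappa)^{-1}\}.$$

**Lemma 4.2** *Let $0<\epsilon\le1/2$ and $\epsilon\le\Gamma\le5m$. Given a flat certificate of width $\mu=c_0\Gamma/m$ and gap at most $\Gamma$, we can find a flat certificate of width $\mu$ and gap at most $0.995\Gamma$ in $O(m^{(r-2)/(2r-2)}\log^4(m/\epsilon))$ sweeps.*

**Proof** Put $\Lambda=\Gamma/\mu=m/c_0$ and $g_i=\Gamma_i/\mu$, so that $\sum g_i\le\Lambda$. Introduce local coordinates by

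$$u_i(h_i)=u_i+M_ih_i,\qquad v_i(h_i')=v_i+\mu M_i^{-T}h_i',$$

and define

$$\mu p_i(z)=\phi_i(u_i(z))+\beta_i-u_i(z)^Tv_i,\qquad\mu p_i'(z)=\phi_i^*(v_i(z))+\alpha_i-u_i^Tv_i(z).$$

By (4.1), $p_i\le g_i$ and $p_i'\le g_i$ on $\mathbb B$. The Fenchel–Young inequality gives $p_i(z)+p_i'(z')\ge g_i+z^Tz'$. Consequently,

$$p_i(z)\ge\|z\|,\qquad p_i'(z)\ge\|z\|. \tag{4.2}$$

Bounds $t_i$ and $t_i'$ for $p_i$ and $p_i'$ at $h_i$ and $h_i'$ translate into bounds for $\phi_i$ and $\phi_i^*$. The corresponding gap is the convex function

$$G(h,h',t,t')=\sum_i\big(\mu(t_i+t_i')-\alpha_i-\beta_i\big)+u(h)^Tv+u^Tv(h')+H_U(-v(h')).$$

The present gap is $G(0,0,g,g)$. If $u(h)\in U$, the definition of $H_U$ yields

$$\mu\sum_i(t_i+t_i')\le G(h,h',t,t')+\Gamma. \tag{4.3}$$

*The feasibility problem.* To each $i$ assign $4r$ indices $l$, namely $2r$ for $p_i$ and $2r$ for $p_i'$. Write $p_l$ for the function assigned to $l$, and put $g_l=g_i$. Let

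$$C_l=\{(z,s)\mid p_l(z)\le g_l+1+s\},\qquad C_l^+=\{(z,s)\mid p_l(z)\le g_l+2+s\}.$$

Then $\mathbb B\subset C_l$. Let $Q$ be the set of all families $y_l=(z_l,s_l)$ with $\|y_l\|\le11r\Lambda$ of the following form. The $4r$ points $z_l$ assigned to $i$ are $h_i\pm S_ie_j$ and $h_i'\pm S_i'e_j$, where $S_i$ and $S_i'$ are symmetric positive definite, and

$$u(h)\in U,\qquad S_i'\succeq\kappa S_i^{-1},\qquad G(h,h',g+\bar s,g+\bar s')\le\Gamma/2.$$

Here $\bar s_i$ and $\bar s_i'$ are the averages of the respective $2r$ numbers $s_l$. The set $Q$ is known, convex and compact.

*The oracles.* For $p_i$, one evaluation of $f_i$ suffices. For $p_i'$, maximize $v_i(z)^T\zeta-f_i(\zeta)$ over $\zeta\in2\mathbb B$ to accuracy $\mu$. The resulting $\zeta$ defines an affine minorant $\hat p$ of $p_i'$ with $\hat p(z)\ge p_i'(z)-1$. Accept if $\hat p(z)\le g_l+1+s$. Otherwise return this inequality as a cut.

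Since $\phi_i^*(\cdot)\ge2\|\cdot\|-1$ and $\alpha_i\ge-1$, (4.1) gives $\|v_i(z)\|\le2+\Gamma$ on $\mathbb B$. Hence a call at a point of norm $m^{O(1)}$ costs $O(\log(m/\epsilon))$ evaluations.

Put $R=m^{1/(r-1)}$, and obtain sets $I_l$ from Lemma 2.4 with $\rho=11r\Lambda$.

*Verification of (3.1).* By Lemma 4.1 (ii), there is a certificate of width $\kappa\mu$ and gap at most $\Gamma/4$. In local coordinates its ellipsoids are $h_i+S_i\mathbb B$ and $h_i'+\kappa S_i^{-1}\mathbb B$, with $S_i$ symmetric positive definite. Take $S_i'=\kappa S_i^{-1}$ and $s_l=p_l(z_l)-g_l$. Then $(z_l,s_l)\in C_l$ and $G\le\Gamma/4$. From (4.2) and (4.3),

$$\sum_l\|z_l\|\le\sum_lp_l(z_l)\le3r\Lambda,\qquad\sum_l|s_l|\le7r\Lambda.$$

Raise each $s_l$ as in Lemma 2.4. This increases $G$ by at most $\mu\cdot7r\Lambda/(28r)=\Gamma/4$. We obtain $y^*\in Q$ satisfying (3.1) with

$$\gamma_l=2\max\{1,\|z_l\|/R\},\qquad\Xi=6r\Lambda/R.$$

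*The new certificate.* EM returns $y\in Q$ with $y_l/24\in C_l^+$. From now on $h,h',S_i,S_i'$ refer to this point. By convexity,

$$p_l(z_l/48+b/2)\le g_l+1+s_l/48\qquad(b\in\mathbb B).$$

Let $z=S_iw/(48r)+b/2$ with $w,b\in\mathbb B$. Give the point $h_i\pm S_ie_j$ the weight $(1\pm w_j)/(2r)$. Then do the same with $(-w,-b)$ and average the two inequalities. This gives

$$\tfrac12\big(p_i(h_i/48+z)+p_i(h_i/48-z)\big)\le g_i+1+\bar s_i/48.$$

The set of these $z$ contains $S_i^{1/2}\mathbb B/(48r)$, because $\|S_i^{1/2}\xi\|\le\|S_i\xi\|+\|\xi\|$ for all $\xi$. Likewise, the corresponding inequality for $p_i'$ holds on $(S_i')^{1/2}\mathbb B/(48r)$, which contains $\sqrt\kappa\,S_i^{-1/2}\mathbb B/(48r)$.

We thus have a certificate centered at $(u(h/48),v(h'/48))$, with matrices $M_iS_i^{1/2}/(48r)$ and width $\mu\sqrt\kappa/(48r)^2=\mu/\theta^2$. By convexity of $G$, its gap is at most

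$$\tfrac{47}{48}\Gamma+\tfrac1{96}\Gamma+2m\mu\le0.992\Gamma.$$

Lemma 4.1 (i) gives the required flat certificate.

Finally, both $R^{(r-2)/2}$ and $\sqrt\Xi$ are $O(m^{(r-2)/(2r-2)})$. Each element serves $4r$ oracles, and different elements are evaluated in the same sweep. Lemma 2.4 and Theorem 3.1 now give the stated count. ∎

**Theorem 4.3** *Fix $r\ge2$. There is a deterministic method that, for every problem (1.1) satisfying (1.2) and every $\epsilon\in(0,1/2]$, finds $x\in\Omega$ with $f(x)-f^*\le\epsilon$ in*

$$O\big(m^{(r-2)/(2r-2)}\log^5(m/\epsilon)\big)$$

*sweeps. The constant depends only on $r$.*

**Proof** Take any $u\in U$, and let $v=0$, $\alpha_i=1$, $\beta_i=4$ and each $M_i$ be the identity. By (1.2) this is a flat certificate of width one and gap $5m$. Start with $\Gamma=5m$. While $\Gamma>\epsilon$, decrease the width to $c_0\Gamma/m$, apply Lemma 4.2, and replace $\Gamma$ by $0.995\Gamma$. This takes $O(\log(m/\epsilon))$ repetitions. Return any $x\in\Omega$ with $(A_ix)_i=u$. ∎

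## 5 Lower Bounds

In this section $r\ge3$, and a sweep may return all derivatives that exist at the chosen points. An evaluation of $f$ and its derivatives at one point then costs at most one sweep.

The hard problems hide a path in a network. They combine pointer chasing with the use of polynomial graphs as sets with small intersections, as in [19].

Let $q$ be a large prime. Let $\mathcal A$ be a family of $2^L$ graphs in $\mathbb F_q^2$ of polynomials of degree at most two. Two distinct graphs share at most two points. The *type* of a graph is its polynomial without the constant term. A point and a type determine at most one graph.

Suppose that there are at most $D$ types. Assign to them unit vectors in $R^{r-1}$ at mutual distances $\Omega(D^{-1/(r-2)})$, and write $\omega_a$ for the vector of the type of $a$. For

$$\eta=c_2D^{-2/(r-2)}$$

with a small constant $c_2\le1$, the cones $V_a=\{w\mid(1+\eta)\omega_a^Tw\ge\|w\|\}$ of different types meet only at the origin.

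The network has layers $0,\dots,J$, each a copy of $\mathcal A$. Identify $\mathcal A$ with the binary words of length $L$. The two successors of a word are obtained by deleting its first bit and appending a bit. Let $P=(P_0,\dots,P_J)$ be a path from a fixed node $P_0$. The *rival* $P_j'$ is the successor of $P_{j-1}$ other than $P_j$. In each layer $j\ge1$, at least $q/2$ points of the graph $P_j'$ are *marked*. The path and the marks are the unknown data.

The variables include a flow on every arc and a value $x_{j,a}$ at every node. We require the following:

- Arc flows are nonnegative.
- $x_{0,a}$ equals one at $P_0$ and zero elsewhere.
- $x_{j,a}$ equals its inflow if $j>0$, and equals its outflow if $j<J$.
- For each $j\ge1$ and $i\in\mathbb F_q^2$, further variables satisfy

$$(\tau_{ji},w_{ji})=\sum_{a\ni i}x_{j,a}(1,\omega_a). \tag{5.1}$$

We impose (5.1) through a linear circuit of depth $O(\log q)$, with one variable and one equation per gate. Each gate combines at most two values, with coefficients of modulus at most one, and each value is used a bounded number of times. Binary trees for copying and adding give such a circuit with $O(2^Lq+q^2)$ gates per layer.

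If all graphs are lines $\{(z,\sigma z+b)\}$, then $O(q^2\log q)$ gates suffice. Each component of (5.1) then has the form $Y(z,y)=\sum_\sigma X(\sigma,y-\sigma z)$. Taking the discrete Fourier transform in the second argument gives

$$\hat Y(z,\xi)=\sum_\sigma\hat X(\sigma,\xi)e^{-2\pi\sqrt{-1}\,\sigma z\xi/q}.$$

So $O(q)$ transforms of length $q$ suffice. Each has a circuit of the required kind with $O(q\log q)$ gates [3].

Let $\chi(t)=\int_0^t(1-e^{-s^2})ds$ for $t\ge0$, and $\chi(t)=0$ for $t<0$. This function is convex and $LC^2$, and satisfies $0\le\chi'\le1$ and $\chi(t)\ge t-1$. Put $\delta=1/(4q)$ and $\psi_0(w)=\sqrt{\|w\|^2+\delta^2}$. Define $\psi_{ji}=\psi_0$ if $i$ is unmarked in layer $j$, and otherwise

$$\psi_{ji}(w)=\psi_0(w)+\delta\chi\Big(\frac{(1+\eta)\omega_{P_j'}^Tw-\psi_0(w)}{\delta}\Big). \tag{5.2}$$

The right side is convex and nondecreasing in $\psi_0$, jointly with the linear term, so $\psi_{ji}$ is convex. The added term vanishes near $w$ unless $0\ne w\in V_{P_j'}$.

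Let $f$ be the sum of three kinds of elements: the squared residual of each equation, $\chi(-\xi)$ for each arc flow $\xi$, and

$$\chi\big(\psi_{ji}(w_{ji})-\tau_{ji}-\delta\big)\qquad(j\ge1,\ i\in\mathbb F_q^2). \tag{5.3}$$

Each element is convex and depends on at most $r$ coordinates. Each coordinate occurs in a bounded number of elements. Only the elements (5.3) depend on the unknown data.

**Lemma 5.1** *Suppose that $\eta q\ge100J$. Then $\min f=0$. There is a constant $c_3$ such that $f(x)\le q^{-c_3}$ implies*

$$x_{J,P_J}\ge0.8,\qquad\sum_a|x_{J,a}|\le1.1.$$

*In particular, such a point $x$ determines $P_J$.*

**Proof** Send a unit flow along $P$. Then $(\tau_{ji},w_{ji})$ equals $(1,\omega_{P_j})$ for $i\in P_j$ and zero otherwise. If $i\in P_j$ is marked, then $P_j$ and $P_j'$ have different types, so the added term in (5.2) vanishes. Hence $f=0$.

Now let $f(x)\le q^{-c_3}$. Every equation, every sign condition and every inequality $\psi_{ji}\le\tau_{ji}+\delta$ holds up to an error $O(q^{-c_3/3})$. The network has at most $2q^4$ nodes, and the circuit amplifies errors by $q^{O(1)}$. For large $c_3$ we therefore have $\sum_a|x_{j,a}|\le1.1$ in every layer, and (5.1) holds up to $q^{-2}$.

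Let $a=P_j'$ and let $i$ be marked. Since $\psi_{ji}(w)\ge(1+\eta)\omega_a^Tw-\delta$, we get

$$\sum_{b\ni i}x_{j,b}\big((1+\eta)\omega_a^T\omega_b-1\big)\le1/q,$$

and hence

$$\eta x_{j,a}\le3\sum_{b\ni i,\ b\ne a}|x_{j,b}|+1/q.$$

Sum over the marked points. Each $b\ne a$ occurs at most twice, so $x_{j,a}\le16/(\eta q)\le0.16/J$.

The flow leaving $P_{j-1}$ enters either $P_j$ or $P_j'$. Thus $x_{j,P_j}\ge x_{j-1,P_{j-1}}-0.2/J$ for large $c_3$, and the lemma follows. ∎

Take $J=L(T+1)$, and divide the layers $1,\dots,J$ into $T+1$ *stages* of $L$ layers each. A path is determined by the endpoints $a_t=P_{tL}$, which can be chosen freely. We use the following fact.

($*$) If $a_{t-1}$ and $a_t$ are independent and uniform, then each rival in stage $t$ is uniform.

Indeed, such a rival consists of a suffix of $a_{t-1}$ followed by a prefix of $a_t$, with the last bit reversed.

A query $(\tau,w)$ to the element $(j,i)$ *touches* the node $a$ of layer $j$ at $i$ if $i\in a$ and $0\ne w\in V_a$. Each query touches at most one node. Its answer does not depend on whether $i$ is marked, unless it touches $P_j'$.

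**Theorem 5.2** *Fix $r\ge3$. There are constants $c,C>0$ such that, for all large $m$ and every deterministic method, there is a problem (1.1) with $n=m$ and $\Omega=\mathbb B$ that satisfies (1.2) and has the following properties:*

*(i) Each element depends on at most $r$ coordinates, and each coordinate occurs in at most $C$ elements.*

*(ii) The Hessian of $f$ is Lipschitz continuous with constant $m^C$, and $f$ attains its minimum over $R^n$ in $\Omega$.*

*(iii) If the method stops within $c\,m^{(r-2)/(3r-2)}/\log^2m$ sweeps, then its output satisfies $f(x)-f^*>m^{-C}$.*

**Proof** For large $T$, put $\ell=\lceil5\log_2T\rceil$ and $D=16\ell T$. Choose a prime $q$ between $100\ell(T+1)/\eta$ and twice this number. Then $D\le q$ and $L:=\lfloor\log_2(Dq)\rfloor\le\ell$. Let $\mathcal A$ consist of $2^L$ lines with slopes in $\{0,\dots,D-1\}$. Lemma 5.1 applies.

We answer $T$ sweeps adaptively. After sweep $t$, call a node *heavy* if it has been touched at more than $q/2$ points. Each layer has received at most $Tq^2$ queries. The fraction of heavy nodes in a layer is therefore at most $2Tq/2^L<4T/D$.

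Call a pair of endpoints for stage $t+1$ *clean* if none of its rivals is heavy after sweep $t$. By ($*$), the fraction of unclean pairs is less than $4LT/D\le1/4$. Call $a$ *good* at time $t$ if $(a,a')$ is clean for more than half of all $a'$. Then more than half of the nodes are good. The node $a_0=P_0$ is good at time zero.

Suppose that $a_{t-1}$ is good at time $t-1$, and let the method choose the queries of sweep $t$. We can pick $a_t$ so that $(a_{t-1},a_t)$ is clean for stage $t$ and $a_t$ is good at time $t$. On each rival in stage $t$, mark the points at which it was not touched in sweeps $1,\dots,t-1$. There are at least $q/2$ of them. Answer sweep $t$ using the marks of stages $1,\dots,t$. The new marks do not alter any earlier answer.

After sweep $T$, at least two choices of $a_{T+1}$ give a clean pair. Each can be completed, by the same marking rule, to a problem consistent with all answers. By Lemma 5.1, the output has $f(x)>q^{-c_3}$ for one of them.

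The number of elements is

$$O(Jq^2\log q)=O\big((\ell T)^{3+4/(r-2)}\log T\big),$$

and the number of variables is no larger. Given $m$, we can therefore take $T$ of order $m^{(r-2)/(3r-2)}/\log^2m$. Pad with zero elements and unused variables so that there are exactly $m$ of each.

The norm of the minimizer in Lemma 5.1 and the Lipschitz constant of the Hessian are $q^{O(1)}$, uniformly in the unknown data. The elements are also bounded by $q^{O(1)}$ on balls of polynomial radius. Rescaling $x$ and $f$ by fixed powers of $q$ gives (1.2) and (i)–(iii). ∎

**Theorem 5.3** *Fix $r\ge10$. There are constants $c,C>0$ such that, for all large $m$, the following holds. For every randomized method using at most $c\,m^{1/9}/\log m$ sweeps, there is a problem with $n=m$ and $\Omega=\mathbb B$, satisfying (1.2) and (i), (ii) of Theorem 5.2, on which $f(x)-f^*\le m^{-C}$ has probability less than $1/2$.*

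**Proof** It suffices to take $r=10$. Use $2^L>q^3/2$ graphs of degree at most two, so that $D=q^2$ and $\eta=c_2q^{-1/2}$. Let $T$ be the largest integer with $100L(T+1)\le\eta q$. Choose $a_1,\dots,a_{T+1}$ independently and uniformly, and mark every point of every rival.

Fix the random choices of the method. Consider the modified run in which sweep $t$ is answered using only the marks of stages $1,\dots,t$. The queries of sweep $t$ then depend only on $a_1,\dots,a_{t-1}$. By ($*$), they touch a given rival of a stage later than $t$ with probability at most $q^2/2^L<2/q$. Hence the modified and true runs differ with probability at most $2TJ/q<1/4$.

The output of the modified run is independent of $a_{T+1}$. By Lemma 5.1, it is $q^{-c_3}$-optimal with probability at most $2^{-L}$. Averaging over the random choices of the method, we find a path for which the true success probability is less than $1/2$.

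With the tree circuit there are $O(Jq^4)=O(q^{9/2})$ elements, while $T$ has order $\sqrt q/\log q$. Padding and rescaling as before complete the proof. ∎

## 6 Concluding Remark

For fixed element size, partially separable convex problems can be solved in fewer than $\sqrt m$ sweeps by a polynomial factor, with no regularity of the solution set. Pairwise elements need only polylogarithmically many sweeps. Three variables per element already force polynomially many for deterministic methods. Consequently, the local quadratic convergence in [14] cannot be extended to a global evaluation bound polylogarithmic in $m/\epsilon$ on sparse $LC^2$ problems, however the regularization is chosen.

The exact exponent for $r\ge3$ is not determined here. For $r=3$ it lies between $1/7$ and $1/4$, and for large $r$ the two bounds tend to $1/3$ and $1/2$. We have proved no polynomial lower bound for randomized methods with $3\le r\le9$. The upper bound requires separate access to convex elements, and we have not bounded its arithmetic cost. It remains to be seen whether it can be attained by a method that only solves sparse linear systems, for example by using the partitioned updates of [10].

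## References

[1] Y. Arjevani, O. Shamir and R. Shiff, Oracle complexity of second-order methods for smooth convex optimization, *Mathematical Programming*, 178 (2019), pp. 327–360.

[2] D. Bertsimas and S. Vempala, Solving convex programs by random walks, *Journal of the ACM*, 51 (2004), pp. 540–556.

[3] L.I. Bluestein, A linear filtering approach to the computation of discrete Fourier transform, *IEEE Transactions on Audio and Electroacoustics*, 18 (1970), pp. 451–455.

[4] E.M. Bronshteyn and L.D. Ivanov, The approximation of convex sets by polyhedra, *Siberian Mathematical Journal*, 16 (1975), pp. 852–853.

[5] S. Bubeck and R. Eldan, The entropic barrier: a simple and optimal universal self-concordant barrier, *Conference on Learning Theory*, 2015.

[6] S. Bubeck, Q. Jiang, Y.T. Lee, Y. Li and A. Sidford, Complexity of highly parallel non-smooth convex optimization, arXiv:1906.10655, 2019.

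[7] I. Csiszár, I-divergence geometry of probability distributions and minimization problems, *Annals of Probability*, 3 (1975), pp. 146–158.

[8] S. Dong, H. Jiang, Y.T. Lee, S. Padmanabhan and G. Ye, Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity, arXiv:2208.03811, 2022.

[9] R.M. Dudley, Metric entropy of some classes of sets with differentiable boundaries, *Journal of Approximation Theory*, 10 (1974), pp. 227–236.

[10] A. Griewank and Ph.L. Toint, Partitioned variable metric updates for large structured optimization problems, *Numerische Mathematik*, 39 (1982), pp. 119–137.

[11] A. Griewank and Ph.L. Toint, On the unconstrained optimization of partially separable functions, in *Nonlinear Optimization 1981*, Academic Press, 1982, pp. 301–312.

[12] B. Grünbaum, Partitions of mass-distributions and of convex bodies by hyperplanes, *Pacific Journal of Mathematics*, 10 (1960), pp. 1257–1261.

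[13] D.S. Hochbaum and J.G. Shanthikumar, Convex separable optimization is not much harder than linear optimization, *Journal of the ACM*, 37 (1990), pp. 843–862.

[14] D.-H. Li, M. Fukushima, L. Qi and N. Yamashita, Regularized Newton methods for convex minimization problems with singular solutions, *Computational Optimization and Applications*, 28 (2004), pp. 131–147.

[15] L. Lovász and S. Vempala, The geometry of logconcave functions and sampling algorithms, *Random Structures and Algorithms*, 30 (2007), pp. 307–358.

[16] A. Nemirovski, On parallel complexity of nonsmooth convex optimization, *Journal of Complexity*, 10 (1994), pp. 451–463.

[17] A.S. Nemirovski and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[18] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, 1994.

[19] N. Nisan and A. Wigderson, Hardness vs randomness, *Journal of Computer and System Sciences*, 49 (1994), pp. 149–167.

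[20] M.J.D. Powell and Ph.L. Toint, On the estimation of sparse Hessian matrices, *SIAM Journal on Numerical Analysis*, 16 (1979), pp. 1060–1074.
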